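# A SUPERPOLYLOGARITHMIC GAP BETWEEN LINEAR AND NONLINEAR ACCELERATION FOR STATIONARY INERTIAL METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inertial methods with constant coefficients, arbitrary finite memory and one operator evaluation per step. They are applied to strongly monotone equations whose Jacobians have numerical range in a compact convex set $K$. On linear equations their optimal exponential rate is $g(K)$, the value at the origin of the Green function of $K$. We prove that on nonlinear equations this rate is in general not globally attainable, even up to a polylogarithmic factor. Let $K=\mu+K_0$, where $K_0$ has a corner at $0$ whose sides satisfy an explicit turning condition with exponent $\gamma\in(1,3/2)$. If $0<p<1-2\gamma/3$ and $\mu>0$ is small, then every such method with rate at least $g(K)\exp(-(\log 1/\mu)^p)$ on the linear equations approaches a nontrivial cycle on some smooth equation of the same class. One explicit set $K_0$ works for all $p<1/3$, and its counterexamples are fixed point problems of nonexpansive mappings.

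**MSC.** 47H05, 47H09, 47J25, 65H10, 30C35.

**Keywords.** Inertial method, nonexpansive mapping, monotone equation, numerical range, Green function, periodic orbit.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space, let $S:H\to H$ and put $F=I-S$. The fixed point problem for $S$ is

$$\text{find } x^*\in H \text{ such that } F(x^*)=0. \tag{1}$$

Abass, Aremu, Oyewole, Mebawondu and Narain [1] combined (1), for nonexpansive $S$, with a finite family of split minimization problems. When all their convex functions vanish and their linear operator is the identity, their algorithm reads

$$u_n=x_n+\vartheta_n(x_n-x_{n-1}),\qquad x_{n+1}=\kappa_nu+(1-\kappa_n)\big(u_n-\tfrac12F(u_n)\big). \tag{2}$$

The anchor $u$ is there to give strong convergence. The inertial term, which comes from Polyak [15] and Alvarez and Attouch [2], is there to give speed, but no rate is proved in [1]. We ask how much speed inertia can provide while keeping convergence from every starting point. We allow any number of inertial terms.

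**ALGORITHM 1** (stationary inertial method).

*Initialization:* Choose $d\ge0$ and real numbers $a_0,\dots,a_d,b_0,\dots,b_d$ with $\sum_ka_k=1$ and $b_0\ne0$. Given $x_0$, set $x_{-d}=\dots=x_{-1}=x_0$.

*Iterative step:*

$$x_{n+1}=\sum_{k=0}^d\big(a_kx_{n-k}-b_kF(x_{n-k})\big). \tag{3}$$

With constant inertia and no anchor, the sequence $\{u_n\}$ in (2) obeys a recursion of the form (3). So do the evaluation points of the heavy ball method, Nesterov's method with constant momentum, the triple momentum method [17] and the optimistic gradient method.

For linear $F$ the answer is classical. Suppose that the spectrum lies in a compact convex set $K\not\ni0$. Then the best possible error decay is $e^{-ng(K)}$, where $g(K)$ is the value at $0$ of the Green function of $K$ with pole at infinity. Stationary methods come arbitrarily close to this rate (Niethammer and Varga [14]; see also [8] and, for recent developments, [6]). Beckermann [4] obtained dimension-free bounds when $K$ contains the numerical range. Gutknecht, Niethammer and Varga [10] carried multistep methods over to nonlinear systems, and Azizian *et al.* [3] used the shape of $K$ to accelerate smooth games. Both of these nonlinear theories are local.

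The natural global hypothesis is that every Jacobian of $F$ has numerical range in $K$. For $K=[\mu,L]$ it describes the gradients of smooth strongly convex functions. There the heavy ball method, which is optimal on linear problems, can cycle (Lessard, Recht and Packard [13]). Goujaud, Taylor and Dieuleveut [9] showed that no tuning of it accelerates globally. One more coefficient repairs this: the triple momentum method converges globally at a rate asymptotic to $g(K)/2$ as $\mu/L\to0$, which is optimal by Drori and Taylor [7]. Thus, on an interval, nonlinearity costs only a factor of two. Beyond gradients, Lee, Ryu and Yun [12] obtain global acceleration when a gradient part and a monotone part can be evaluated separately.

This suggests that, with enough inertial terms, a fixed fraction of $g(K)$ should be globally attainable for every convex $K$. We show that this is false. Our contributions are the following.

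- For corners whose sides turn as in assumption (A2) below, every globally convergent stationary method loses a factor of at least $\exp((\log1/\mu)^p)$ against $g(K)$. Here $\mu=\operatorname{dist}(0,K)$ is small and $p<1-2\gamma/3$ (Theorem 10). This factor exceeds every power of the logarithm of the condition number.
- The bound does not depend on the memory $d$ or on the size of the coefficients. Both may be chosen with full knowledge of $K$.
- A faster method fails to converge at all. From the standard initialization it approaches a cycle, on a $C^\infty$ problem of dimension at most $(\log1/\mu)^{\gamma/3}$.

The result concerns Algorithm 1 only. We prove nothing about varying or adaptive coefficients, restarts, or several evaluations per step, and we do not claim that the exponent is sharp.

The proof has three steps. A form of Bode's gain–phase relation [5] shows that a fast method is almost unstable at all the frequencies $\omega,2\omega,\dots,2^m\omega$, for some $\omega$. A nonlinear potential then couples oscillations at these frequencies so that they sustain one another, while the numerical range stays in $K$. Finally, one extra variable steers the method onto the resulting cycle. Rotating cycles were used in [9], and obstructions arising from harmonically related frequencies appear in the work of Heath, Carrasco and Zhang [11] on stability multipliers. The new ingredient is the coupling of a long chain of harmonics under a numerical range constraint.

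## 2. PRELIMINARIES

We identify $\mathbb C^k$ with $\mathbb R^{2k}$. Inner products, gradients and Hessians are the real ones. We write $\widehat{\mathbb C}=\mathbb C\cup\{\infty\}$ and $x_+=\max\{x,0\}$.

**DEFINITION 2.** The *numerical range* of a real square matrix $J$ is that of its complexification:

$$W(J)=\Big\{\langle J\xi',\xi'\rangle+\langle J\xi'',\xi''\rangle+i\big(\langle J\xi'',\xi'\rangle-\langle J\xi',\xi''\rangle\big):\ \|\xi'\|^2+\|\xi''\|^2=1\Big\}.$$

Let $K\subset\{\operatorname{Re}w>0\}$ be compact, convex, symmetric about the real axis and not a single point.

(i) $\mathcal F(K)$ is the class of $C^\infty$ maps $F$ from a Euclidean space into itself with $W(F'(x))\subset K$ for all $x$. Such a map is Lipschitz and strongly monotone, so it has a unique zero $x^*$.

(ii) A method has *rate* $r$ on $F$ if $\|x_n-x^*\|=O(e^{-rn})$ for every $x_0$.

(iii) $r_{\rm nl}(K)$ is the supremum of the rates that a single instance of Algorithm 1 has on all of $\mathcal F(K)$. We define $r_{\rm lin}(K)$ in the same way, using only the linear members of $\mathcal F(K)$.

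(iv) An *exterior map* of $K$ is a conformal map $Z$ of $\{|z|>1\}\cup\{\infty\}$ onto $\widehat{\mathbb C}\setminus K$ that fixes $\infty$. We put $g(K)=\log|Z^{-1}(0)|$.

**LEMMA 3** (see [16]). *An exterior map $Z$ of a compact convex set with nonempty interior extends to a homeomorphism of the closures, and $\operatorname{Re}(1+zZ''(z)/Z'(z))>0$ for $|z|>1$. Hence, by the Herglotz formula, there is a probability measure $\pi_Z$ on the unit circle such that*

$$|Z'(z)|=|Z'(\infty)|\exp\Big(2\int\log|1-\zeta/z|\,d\pi_Z(\zeta)\Big). \tag{4}$$

With Algorithm 1 we associate

$$A(z)=z^{d+1}-\sum_{k=0}^da_kz^{d-k},\qquad B(z)=\sum_{k=0}^db_kz^{d-k},\qquad\psi=-A/B.$$

The next lemma is classical. We include a proof for our initialization.

**LEMMA 4** (cf. [8, 14]). *Let $K$ be as in Definition 2.*

(i) *Suppose that Algorithm 1 has rate $r>0$ on the linear members of $\mathcal F(K)$. Then $\psi(1)=0$ and $\psi(\infty)=\infty$. In $\{|z|>e^{-r}\}$ the polynomials $A,B$ have no common zero, and $\psi$ takes no value in $K$.*

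(ii) $r_{\rm lin}(K)=g(K)$.

*Proof.* (i) For $\sigma\in K$, the map $x\mapsto\sigma x$ on $\mathbb C$ has numerical range $[\sigma,\bar\sigma]\subset K$. Taking differences in (3) with $x_0=1$ gives

$$\sum_{n\ge0}(x_{n+1}-x_n)z^{-n}=\frac{-\sigma B(1)z^{d+1}}{A(z)+\sigma B(z)}.$$

Since $x_n\to0$, we have $B(1)\ne0$. The series converges for $|z|>e^{-r}$, so $A+\sigma B$ has no zero there. Together with $A(1)=0$ and $\deg A>\deg B$, this proves (i).

(ii) Write $g=g(K)$. The Schwarz lemma, applied to $\zeta\mapsto1/Z^{-1}(\psi(e^{-r}/\zeta))$ at $\zeta=e^{-r}$, gives $r\le g$.

Conversely, let $0<r<g$ and normalize $Z$ by $Z(e^g)=0$. By symmetry its Laurent coefficients are real. Let $Z_d$ be the Laurent series of $Z(e^gz)$ truncated after the term in $z^{-d}$. For large $d$, uniform convergence shows that $Z_d(z)-Z_d(1)$ omits $K$ on $\{|z|\ge e^{-r}\}$. This is the function $\psi$ of a method (3) with $b_1=\dots=b_d=0$. The spectrum of a matrix lies in its numerical range, so that method has rate $r$ on all linear members of $\mathcal F(K)$. □

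## 3. MAIN RESULTS

In this section $K_0$ is a fixed set with the following properties.

**(A1)** $K_0$ is compact, convex and symmetric about the real axis. Near $0$ it coincides with $\{w:\operatorname{Re}w\ge\beta(|\operatorname{Im}w|)\}$, where $\beta$ is convex, $\beta(0)=0$ and $\beta'(0)=\cot\theta$ for some $\theta\in(0,\pi/2)$. Here $\beta'$ is the right derivative.

**(A2)** There is $\gamma\in(1,3/2)$ such that $\beta'(2v)-\beta'(v)\ge(\log1/v)^{-\gamma}$ for all small $v>0$.

We put $K_\mu=\mu+K_0$ and $\alpha=2-2\theta/\pi\in(1,2)$. Let $Z$ be the exterior map of $K_0$ with $Z(1)=0$, and set

$$\Theta(s)=Z\Big(\frac{1+s}{1-s}\Big),\qquad\operatorname{Re}s\ge0.$$

By symmetry, $\Theta$ commutes with conjugation and decreases from $0$ to $-\infty$ on $[0,1)$. Thus for small $y>0$ we can write $\Theta(iy)=\beta(v(y))-iv(y)$ with $v(y)>0$.

**LEMMA 5.** *As $y\downarrow0$,*

$$\frac{|\Theta(2y)|}{|\Theta(y)|}\to2^\alpha,\qquad\frac{v(y)}{|\Theta(y)|}\to\sin\theta. \tag{5}$$

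*Moreover, there is $C$ such that for all small $y>0$ and all $\nu\in[0,\pi]$,*

$$|\Theta(iye^{-i\nu})-\Theta(iy)|\le C\nu\,v(y). \tag{6}$$

*Proof.* Let $|s|=y$ and $\operatorname{Re}s>0$, and put $z=\frac{1+s}{1-s}$ and $z'=\frac{1+y}{1-y}$. For $|\zeta|=1$ we have $|z-z'|\le C(z'-1)\le C|z'-\zeta|$. Hence (4) gives $|\Theta'(s)|\le C|\Theta'(y)|$. Koebe's one-quarter theorem on the disc $|s-y|<y$ gives $y|\Theta'(y)|\le4|\Theta(y)|$. Therefore the functions

$$\Theta_y(s)=\Theta(ys)/|\Theta(y)|$$

are uniformly Lipschitz on the closed right half of the unit circle.

The function $\arg(-\Theta(s))-\alpha\arg s$ is bounded and harmonic in a small half-disc about $0$. By (A1), its values on the imaginary axis tend to $0$ at the origin. So it tends to $0$ as $s\to0$. Since $\Theta_y(1)=-1$, it follows that $\Theta_y(s)\to-s^\alpha$ locally uniformly in the open half-plane. Taking $s=2$ gives the first limit in (5). The Lipschitz bound extends the convergence to $s=i$, where the limit is $e^{-i\theta}$. This gives the second limit, and then (6). □

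Define $s_\mu\in(0,1)$ by $\Theta(s_\mu)=-\mu$, and put $\Lambda=\log(1/s_\mu)$. By (5),

$$\Lambda=\Big(\frac1\alpha+o(1)\Big)\log\frac1\mu,\qquad g(K_\mu)=\log\frac{1+s_\mu}{1-s_\mu}=\mu^{1/\alpha+o(1)}. \tag{7}$$

Fix $p\in(0,1-2\gamma/3)$, and choose $q$ with $p+\gamma-1<q<\gamma/3$. Set

$$M=\Big(\log\frac1\mu\Big)^p,\quad m=\lfloor\Lambda^q\rfloor,\quad\delta=\Lambda^{-\gamma},\quad\Delta=\frac{\delta m}{\log\Lambda},\quad\varepsilon=\frac1{m\log\Lambda}.$$

**REMARK 6.** From now on $\mu$ is sufficiently small, and $o(\cdot)$ refers to $\mu\downarrow0$. These terms and the positive constants $c,C$ depend only on $K_0,\gamma,p,q$. They never depend on the method. Our choices give

$$M=o(\Lambda\Delta),\qquad M=o(m/\log\Lambda),\qquad m=o(\Lambda),\qquad\Delta m^2\log^4\Lambda=o(1). \tag{8}$$

We first show that a fast method brings $\psi$ close to $\partial K_\mu$ along a whole chain of harmonics.

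**LEMMA 7.** *Suppose that Algorithm 1 has rate $r=g(K_\mu)e^{-M}$ on the linear members of $\mathcal F(K_\mu)$. Then there are $\omega\in2\pi\mathbb Q$ and numbers $v_j>0$, $\nu_j\ge0$ such that the values $\psi_j=\psi(e^{i2^j\omega})$, $0\le j\le m$, are finite and satisfy*

$$\big|\psi_j-\mu-(\beta(v_j)-iv_j)\big|\le\nu_jv_j,\qquad\nu_m=o(\Delta),\qquad\sum_{j=0}^m\nu_j=o(m\Delta), \tag{9}$$

$$e^{-C\Lambda}\le v_j\le e^{-c\Lambda},\qquad v_m/v_0=2^{(\alpha+o(1))m}. \tag{10}$$

*Proof.* By Lemma 4, the function

$$\chi(s)=\Theta^{-1}\Big(\psi\Big(\frac{1+s}{1-s}\Big)-\mu\Big)$$

is holomorphic, with positive real part, wherever $|\frac{1+s}{1-s}|>e^{-r}$. This region contains the closed right half-plane and $\infty$. The function $\chi$ commutes with conjugation, and $\chi(0)=s_\mu$, $\chi(1)=1$.

Put $a=s_\mu e^{-M}/4$. By (7), $r\ge8a$, so the region also contains the disc $|s|<2a$. Harnack's inequality gives $\chi(a)\le3s_\mu$. Thus the function $h(s)=\log\chi(s)-\log s$ satisfies $h(1)=0$ and $h(a)\le M+3$.

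For $y>0$ let $\nu(y)=\pi/2-\arg\chi(iy)\in(0,\pi)$. The harmonic function $\operatorname{Im}h$ is bounded and has boundary values $\mp\nu(y)$ at $\pm iy$. The Poisson formula and the Cauchy–Riemann equations give, for $x>0$,

$$h'(x)=-\frac4\pi\int_0^\infty\frac{xy\,\nu(y)}{(x^2+y^2)^2}\,dy.$$

Hence $0\le h\le M+3$ on $[a,1]$. Integrating over $[a,1]$, we obtain

$$M+3\ge\frac2\pi\int_0^\infty\nu(y)\Big(\frac{y^2}{y^2+a^2}-\frac{y^2}{y^2+1}\Big)\frac{dy}y\ge c\int_{e^{-\Lambda}}^{1/2}\nu(y)\frac{dy}y. \tag{11}$$

Next we control $|\chi(iy)|$. Since $\log\chi$ is bounded on the half-plane, $h$ belongs to the Hardy space $H^2$ after a Cayley transform. Apply the Poisson formula at $x$ to $(h-h(x))^2$ and take real parts:

$$\int_{\mathbb R}\big(\operatorname{Re}h(iy)-h(x)\big)^2\frac{x\,dy}{\pi(x^2+y^2)}=\int_{\mathbb R}\big(\operatorname{Im}h(iy)\big)^2\frac{x\,dy}{\pi(x^2+y^2)}\le\pi^2.$$

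Call $y$ *bad* if $|\operatorname{Re}h(iy)|\ge m/\log\Lambda$. For $x\in[a,1]$ we have $h(x)=o(m/\log\Lambda)$ by (8). So the bad points in $[x,2x]$ have $dy/y$-measure at most $Cm^{-2}\log^2\Lambda$. Those in $[e^{-\Lambda},1/2]$ therefore have measure at most $C\Lambda m^{-2}\log^2\Lambda$.

Choose $\log\omega$ uniformly at random in $[-3\Lambda/4,-\Lambda/2]$, and put $y_j=\tan(2^{j-1}\omega)$. Then

$$\frac{1+iy_j}{1-iy_j}=e^{i2^j\omega},\qquad y_j\in[e^{-\Lambda},e^{-\Lambda/3}],$$

and $\log y_j$ has density at most $4/\Lambda$. By (11), each $\nu(y_j)$ has expectation at most $CM/\Lambda$. The probability that some $y_j$ is bad is $O(m^{-1}\log^2\Lambda)=o(1)$. By Markov's inequality, there is $\omega$ such that no $y_j$ is bad and

$$\nu(y_m)<CM/\Lambda,\qquad\sum_j\nu(y_j)<CmM/\Lambda.$$

These conditions are open, so we may take $\omega\in2\pi\mathbb Q$.

We now have $\chi(iy_j)=i\eta_je^{-i\nu(y_j)}$ with $\eta_j=y_je^{o(m)}$, and $\psi_j-\mu=\Theta(\chi(iy_j))$. Put $v_j=v(\eta_j)$ and $\nu_j=C\nu(y_j)$. Then (9) follows from (6) and (8), and (10) follows from (5). □

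We next build the potential that couples the harmonics. For $w=(w_0,\dots,w_m)\in\mathbb C^{m+1}$ and $t\in\mathbb R$, put

$$(T_tw)_j=e^{i2^jt}w_j,\qquad N_j=2^{m-j},\qquad e_j(w)=N_{j+1}(w_{j+1}-w_j^2)\quad(0\le j<m),$$

$$\rho(z)=\sum_{k=0}^{\lceil\log_2m\rceil}\Big(\sqrt{4^{-k}+|z|^2}-2^{-k}\Big),\qquad P(w)=\sum_{j<m}\rho(e_j(w)).$$

The function $\rho:\mathbb C\to[0,\infty)$ is smooth and convex, and

$$\rho(z)\ge|z|-\frac1m,\qquad|\nabla\rho|\le\log\Lambda,\qquad\rho''(z)\succeq\frac{c}{|z|+1/m}\,I\quad\text{for }|z|\le5. \tag{12}$$

The first bound comes from the last summand, and the second uses $q<1/2$. For the third, use a summand with $2^{-k}$ comparable to $|z|+1/m$. Its Hessian is at least $4^{-k}(4^{-k}+|z|^2)^{-3/2}I$.

For $\xi',\xi''\in\mathbb C^{m+1}$ and a smooth real function $\Phi$, we write

$$\xi^\pm=\frac{\xi'\pm i\xi''}{\sqrt2},\qquad H_\Phi=\Phi''(w)[\xi',\xi']+\Phi''(w)[\xi'',\xi''],\qquad E=\sum_{j<m}N_j|\xi_j^+||\xi_j^-|.$$

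**LEMMA 8.** *There is a $C^\infty$ function $\Phi:\mathbb C^{m+1}\to\mathbb R$, invariant under every $T_t$, with the following properties.*

(i) *$\Phi=P$ on the open set $U=\{w:P(w)+|w_m|^2<3,\ \|w\|^2<4m\}$.*

(ii) *$\|\Phi''(w)\|\le C^m$ for all $w$.*

(iii) *For all $w,\xi',\xi''$,*

$$H_\Phi\ge\big(c|\xi_m^+|^2-4^m|\xi_0^+|^2\big)_+-4E\log\Lambda. \tag{13}$$

*Proof.* The differential $de_j(\xi)=N_{j+1}\xi_{j+1}-w_jN_j\xi_j$ is complex linear. Therefore

$$|de_j(\xi')|^2+|de_j(\xi'')|^2=|de_j(\xi^+)|^2+|de_j(\xi^-)|^2.$$

The second derivatives of $e_j$ along $\xi'$ and $\xi''$ add up to $-N_j(\xi_j'^2+\xi_j''^2)=-2N_j\xi_j^+\xi_j^-$. By the chain rule and (12),

$$H_P\ge-2E\log\Lambda\quad\text{everywhere}. \tag{14}$$

Suppose now that $P(w)+|w_m|^2\le4$. Then $\sum_j|e_j|\le5$. Keeping the terms with $\rho''$ and using the Cauchy–Schwarz inequality, we get

$$H_P+2E\log\Lambda\ge c\sum_{j<m}\frac{|de_j(\xi^+)|^2}{|e_j|+1/m}\ge\frac c6\Big(\sum_{j<m}|de_j(\xi^+)|\Big)^2.$$

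From $|w_j|^2\le|w_{j+1}|+|e_j|/N_{j+1}$ we obtain

$$N_j\log^+|w_j|\le N_{j+1}\log^+|w_{j+1}|+|e_j|.$$

As $|w_m|\le2$, this gives $N_j\log^+|w_j|\le6$ for all $j$. Hence $\prod_{j<m}\max\{1,|w_j|\}\le\exp(6)$. Iterating the identity $N_{j+1}\xi_{j+1}^+=w_jN_j\xi_j^++de_j(\xi^+)$ yields

$$|\xi_m^+|\le\exp(6)\Big(2^m|\xi_0^+|+\sum_{j<m}|de_j(\xi^+)|\Big).$$

Consequently, with a smaller constant $c\le1$,

$$H_P\ge\big(c|\xi_m^+|^2-4^m|\xi_0^+|^2\big)_+-2E\log\Lambda\quad\text{if }P+|w_m|^2\le4. \tag{15}$$

Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,3]$ and $\varphi'=1$ on $[4,\infty)$. Let $\Phi_1=P+\varphi(P+|w_m|^2)$. Then

$$H_{\Phi_1}\ge(1+\varphi')H_P+2\varphi'|\xi_m^+|^2,\qquad0\le\varphi'\le1.$$

So $\Phi_1$ satisfies (13): use (15) where $P+|w_m|^2\le4$, and use (14) with $\varphi'=1$ elsewhere.

It remains to bound the Hessian at infinity. By (12), $0\le\Phi_1\le2P+|w_m|^2\le4^m(1+\|w\|^2)$. Put

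$$Q=2\cdot4^m(\|w\|^2-4m),\qquad\Phi=\Phi_1+\varphi(Q-\Phi_1).$$

Then $H_\Phi\ge(1-\varphi')H_{\Phi_1}+\varphi'H_Q$. Since $Q$ also satisfies (13), property (iii) holds. On $U$ both terms containing $\varphi$ vanish, which gives (i).

For $\|w\|^2\ge10m$ we have $Q-\Phi_1\ge4$, so $\Phi-Q$ is constant there. For $\|w\|^2\le10m$, the first two derivatives of $e_j$, $\rho$, $\varphi$ and $Q$ are bounded by $C^m$. The chain rule gives (ii). Finally, each $|w_j|$ and each $|e_j|$ is invariant under $T_t$, and hence so is $\Phi$. □

The values $\psi_j$ lie outside $K_\mu$, so no linear member of $\mathcal F(K_\mu)$ has them as eigenvalues. A nonlinear member can nevertheless act by these multipliers along an entire orbit of $T_t$.

**PROPOSITION 9.** *Let $\psi_0,\dots,\psi_m$ satisfy (9) and (10). There are a $C^\infty$ map $F_0:\mathbb C^{m+1}\to\mathbb C^{m+1}$ with $F_0(0)=0$, a compact set $K'\subset\operatorname{int}K_\mu$ and a point $z^*\ne0$ such that $W(F_0'(z))\subset K'$ for all $z$, and*

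$$\big(F_0(T_tz^*)\big)_j=\psi_j\,(T_tz^*)_j\qquad(t\in\mathbb R,\ 0\le j\le m). \tag{16}$$

*Proof.* **Step 1: construction.** For small $v\ge0$, consider the affine function

$$\ell_v(\zeta)=\operatorname{Re}\zeta-\beta(v)+\beta'(v)(\operatorname{Im}\zeta+v).$$

It defines a supporting line of $K_0$ at $\beta(v)-iv$. Let $C_0$ be a common Lipschitz constant of these functions. For $0\le j<m$ put

$$\tau_j=C_0\nu_j+\Delta,\qquad\lambda_j=\frac\varepsilon\Delta\sum_{k\le j}\tau_k,$$

and let $\lambda_{-1}=\lambda_m=0$. By (9) and (8), $\sum_j\tau_j=O(m\Delta)=o(1)$ and $\lambda_j=O(1/\log\Lambda)$.

For real $x\ge0$ we have $\rho'(x)\ge x(m^{-2}+x^2)^{-1/2}$. So for each $j<m$ there is $e_j^*\in[0,2\lambda_j/m]$ with $\rho'(e_j^*)=\lambda_j$. Define

$$w_0^*=1,\qquad w_{j+1}^*=(w_j^*)^2+e_j^*/N_{j+1}.$$

Then $w_j^*\ge1$ and $N_j\log w_j^*\le\sum_ke_k^*=o(1)$. Also $P(w^*)\le\sum_j\lambda_je_j^*=o(1)$. Hence $w^*\in U$, and

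$$(\nabla\Phi(w^*))_j=N_j(\lambda_{j-1}-w_j^*\lambda_j). \tag{17}$$

Let $\varepsilon_j=\varepsilon$ for $j<m$, and let $\varepsilon_m=1$. Put

$$R_j=\sqrt{N_j\varepsilon_j/v_j},\qquad\sigma_j=\psi_j+\frac{\Delta v_j}{\varepsilon_j}\Big(\lambda_j-\frac{\lambda_{j-1}}{w_j^*}\Big).$$

With $R=\operatorname{diag}(R_j)$, define

$$F_0(z)=\operatorname{diag}(\sigma_j)\,z+\Delta R^{-1}\nabla\Phi(R^{-1}z),\qquad z^*=Rw^*.$$

Equation (17) gives (16) at $t=0$. It then holds for every $t$, because $F_0$ commutes with $T_t$. Since $0\in U$ minimizes $P$, we have $F_0(0)=0$.

**Step 2: the linear part.** Let

$$D_j(v)=\ell_v(\beta(v_j)-iv_j)=\int_v^{v_j}\big(\beta'(x)-\beta'(v)\big)\,dx\ \ge0.$$

For $j<m$, the real number $\sigma_j-\psi_j$ lies between $\tau_jv_j$ and $v_j\sum_k\tau_k$. Moreover, $|\sigma_m-\psi_m|\le\Delta\lambda_{m-1}v_m=o(\Delta)v_m$. By (9),

$$\ell_v(\sigma_j-\mu)\ge D_j(v)+\Delta v_j\quad(j<m),\qquad\ell_v(\sigma_m-\mu)\ge D_m(v)-o(\Delta)v_m. \tag{18}$$

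We also have $\operatorname{Im}\sigma_j=-(1+o(1))v_j$ and $\beta'(v)\ge\cot\theta$. Hence, for all $j\le m$,

$$\ell_v(\bar\sigma_j-\mu)=\ell_v(\sigma_j-\mu)-2\beta'(v)\operatorname{Im}\sigma_j\ge v_j\cot\theta. \tag{19}$$

**Step 3: the numerical range.** Let $\mu+\zeta\in W(F_0'(z))$. Write the two test vectors of Definition 2 as $R\xi'$ and $R\xi''$. A direct calculation gives

$$\sum_jR_j^2\big(|\xi_j^+|^2+|\xi_j^-|^2\big)=1,\qquad\mu+\zeta=\sum_jR_j^2\big(\sigma_j|\xi_j^+|^2+\bar\sigma_j|\xi_j^-|^2\big)+\Delta H_\Phi, \tag{20}$$

where $H_\Phi$ is evaluated at $R^{-1}z$. By Lemma 8(ii), (10) and $m=o(\Lambda)$,

$$|\zeta|\le C^m\varepsilon^{-1}\max_jv_j=o(1).$$

So $\zeta$ lies well inside the neighbourhood in (A1). It suffices to bound $\operatorname{Re}\zeta-\beta(|\operatorname{Im}\zeta|)$ from below by a positive number independent of $z,\xi',\xi''$.

Numerical ranges of real matrices are symmetric, so we may assume that $v:=-\operatorname{Im}\zeta\ge0$. Then $\operatorname{Re}\zeta-\beta(v)=\ell_v(\zeta)$. Put

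$$G=\varepsilon\sum_{j<m}N_j\big(\Delta|\xi_j^+|^2+\cot\theta\,|\xi_j^-|^2\big).$$

Since $\ell_v$ is affine, (13) and (18)–(20) give

$$\ell_v(\zeta)\ge G-4\Delta E\log\Lambda+\cot\theta\,|\xi_m^-|^2+Y-o(\Delta)|\xi_m^+|^2, \tag{21}$$

where

$$Y=\frac{D_m(v)}{v_m}|\xi_m^+|^2+\frac{2^m\varepsilon D_0(v)}{v_0}|\xi_0^+|^2+\Delta\big(c|\xi_m^+|^2-4^m|\xi_0^+|^2\big)_+.$$

By the arithmetic–geometric mean inequality and the last relation in (8),

$$G/2\ge\varepsilon\sqrt{\Delta\cot\theta}\;E\ge4\Delta E\log\Lambda. \tag{22}$$

We claim that $Y\ge c\Delta|\xi_m^+|^2$. Put $v_*=2^{-(\alpha-1)m/2}v_m$. By (10), $v_*/v_0=2^{((\alpha+1)/2+o(1))m}$. By (A2) and (10), each doubling of the argument within $[v_*/2,v_m]$ increases $\beta'$ by at least $c\delta$.

*Case 1: $v\le v_*$.* There are at least $cm$ doublings between $v_*$ and $v_m/2$. Therefore

$$\frac{D_m(v)}{v_m}\ge\frac12\big(\beta'(v_m/2)-\beta'(v_*)\big)\ge c\delta m\ge\Delta.$$

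The first term of $Y$ proves the claim.

*Case 2: $v>v_*$.* Here

$$D_0(v)\ge\Big(\frac{v_*}2-v_0\Big)\big(\beta'(v_*)-\beta'(v_*/2)\big)\ge c\delta v_*.$$

Since $\varepsilon\delta=2^{-o(m)}$ and $\alpha>1$,

$$\frac{2^m\varepsilon D_0(v)}{v_0}\ge2^{((\alpha+3)/2-o(1))m}\ge4^m\ge4^m\Delta.$$

The last two terms of $Y$ prove the claim.

Inserting the claim and (22) into (21), we obtain

$$\operatorname{Re}\zeta-\beta(|\operatorname{Im}\zeta|)\ge G/2+\cot\theta\,|\xi_m^-|^2+c\Delta|\xi_m^+|^2.$$

The right side is a positive definite quadratic form in $(\xi^+,\xi^-)$ that does not depend on $z$. It has a positive minimum under the normalization in (20). □

**THEOREM 10.** *Assume (A1) and (A2), and let $0<p<1-2\gamma/3$. There is $\mu_0>0$, depending only on $K_0$, $\gamma$ and $p$, such that the following holds for $0<\mu<\mu_0$.*

*Suppose that an instance of Algorithm 1, with any memory and any coefficients, has rate*

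$$g(K_\mu)\exp\big(-(\log1/\mu)^p\big)$$

*on the linear members of $\mathcal F(K_\mu)$. Then there are $F\in\mathcal F(K_\mu)$, in dimension at most $(\log1/\mu)^{\gamma/3}$, and a starting point from which the iterates approach a periodic orbit that does not contain the zero of $F$. Consequently,*

$$r_{\rm nl}(K_\mu)\le\exp\big(-(\log1/\mu)^p\big)\,r_{\rm lin}(K_\mu).$$

*Proof.* Take $\omega$ from Lemma 7, and take $F_0$ and $z^*$ from Proposition 9. The sequence $z_n^*=T_{n\omega}z^*$ is periodic and has constant nonzero norm. On sequences indexed by $\mathbb Z$, define the commuting operators

$$(\mathcal Ax)_n=x_{n+1}-\sum_ka_kx_{n-k},\qquad(\mathcal Bx)_n=\sum_kb_kx_{n-k}.$$

By Lemma 4(i) and the finiteness of $\psi_j$, we have $B(e^{i2^j\omega})\ne0$. Hence there is a sequence $\eta^*$, whose $j$th component is a multiple of $e^{i2^j\omega n}$, with $-(\mathcal B\eta^*)_n=z_n^*$. From $\psi=-A/B$ and (16) we get $(\mathcal A\eta^*)_n=F_0(z_n^*)$. Thus $\{z_n^*\}$ solves (3) for $F_0$.

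It remains to reach this orbit from the prescribed initialization. Let $\eta_n=\eta_n^*$ for $n\ge2$ and $\eta_n=0$ otherwise. Put

$$z_n=-(\mathcal B\eta)_n,\qquad f_n=(\mathcal A\eta)_n-F_0(z_n).$$

Then $z_n=0$ for $n\le1$, and $z_n=z_n^*$ for $n\ge d+2$. Also $f_n=0$ unless $1\le n\le d+1$. Since $\mathcal A$ and $\mathcal B$ commute,

$$z_{n+1}=\sum_k\Big(a_kz_{n-k}-b_k\big(F_0(z_{n-k})+f_{n-k}\big)\Big). \tag{23}$$

We generate the terms $f_n$ with one extra real variable. Apply Algorithm 1 to $x\mapsto\sigma x$ with $x_0=1$. Since $b_0\ne0$, the $n$th iterate $t_n$ is a polynomial in $\sigma$ of degree exactly $n$. So we can choose a real $\sigma\in\operatorname{int}K_\mu$ for which $t_0,t_1,\dots$ are distinct and nonzero. By hypothesis $t_n\to0$, so each $t_n$ is isolated from the others. Hence there is a compactly supported $C^\infty$ function $f:\mathbb R\to\mathbb C^{m+1}$ with $f(0)=0$ and $f(t_n)=f_n$ for all $n\ge0$. For $L>0$ define

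$$F(z,t)=\big(F_0(z)+f(t/L),\ \sigma t\big).$$

The Jacobian of $F$ differs from $F_0'(z)\oplus\sigma$ by $O(1/L)$, uniformly in $(z,t)$. The latter has numerical range in the compact set $\operatorname{conv}(K'\cup\{\sigma\})\subset\operatorname{int}K_\mu$. So $F\in\mathcal F(K_\mu)$ for large $L$, and its unique zero is the origin.

By (23), Algorithm 1 started at $(0,L)$ produces the points $(z_n,Lt_n)$. They approach the periodic orbit $(z_n^*,0)$. The dimension is $2m+3\le(\log1/\mu)^{\gamma/3}$, by (7) and $q<\gamma/3$. The last assertion follows from Lemma 4(ii). □

**REMARK 11.** The failure cannot be detected near the solution. The spectrum of $F'(0)$ lies in $K_\mu$, so the same method converges locally on the same map at every rate below its linear rate. Note also that $F_0$ is the gradient of a smooth strongly convex function plus the constant skew-symmetric matrix $\operatorname{diag}(i\operatorname{Im}\sigma_j)$.

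## 4. EXAMPLE

Theorem 10 is asymptotic, and the threshold $\mu_0$ from its proof is far too small for a numerical experiment. We give an explicit set instead.

**EXAMPLE 12.** Let $\bar v=e^{-10}$ and $\beta(0)=0$, and put

$$\beta(v)=v+\frac v{\log\log(1/v)}\quad(0<v\le\bar v),$$

$$K_0=\{w:\ |\operatorname{Im}w|\le\bar v,\ \ \beta(|\operatorname{Im}w|)\le\operatorname{Re}w\le\beta(\bar v)\}.$$

This is a triangle with a right angle at $0$ whose two adjacent sides are slightly curved. With $l=\log(1/v)$,

$$\beta'(v)=1+\frac1{\log l}+\frac1{l\log^2l},\qquad\beta'(2v)-\beta'(v)\sim\frac{\log2}{l\log^2l}.$$

Hence (A1) holds with $\theta=\pi/4$, and (A2) holds for every $\gamma\in(1,3/2)$. By Lemma 4, (7) and Theorem 10, for every $p\in(0,1/3)$ and all sufficiently small $\mu$,

$$r_{\rm lin}(K_\mu)=\mu^{2/3+o(1)},\qquad\frac{r_{\rm lin}(K_\mu)}{r_{\rm nl}(K_\mu)}\ge\exp\big((\log1/\mu)^p\big).$$

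For $\mu\le1/2$ we have $K_\mu\subset\{|\operatorname{Im}w|\le\operatorname{Re}w\le1\}$. So every Jacobian $J$ of a map $F\in\mathcal F(K_\mu)$ has the form $X^{1/2}(I+V)X^{1/2}$, where $0\prec X\preceq I$ and $V$ is skew-symmetric with $\|V\|\le1$. It follows that $\|Jx\|^2\le2\langle Jx,x\rangle$, that is, $\|I-J\|\le1$.

Thus $S=I-F$ is nonexpansive and has a unique fixed point. The counterexamples for this $K_0$ are therefore instances of the problem studied in [1], with the identity as linear operator and all convex functions equal to zero.
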